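# NPASA: A Short Proof of Local Quadratic Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffenderfer and Hager state that their two-phase algorithm NPASA eventually stays in phase two, and that its primal iterates and error estimator then converge quadratically. We give a short, self-contained proof built on one inequality for the KKT residual. It uses no implicit function theorem, no family of perturbed programs, and no global convergence theorem. The statement is false for the local step as printed, so we prove it after three corrections to that step. Counterexamples show that none of them can be omitted. No assumption on the nonlinear program is added, and no conclusion is weakened.

**Key words.** nonlinear programming, quadratic convergence, error bounds

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction

This paper gives a new proof of the local convergence theorem [2, Theorem 5.1] for the Nonlinear Polyhedral Active Set Algorithm (NPASA) of Diffenderfer and Hager [2, 3]. The algorithm treats the problem

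$$
\min f(x)\quad\text{subject to}\quad h(x)=0,\quad x\in\Omega:=\{x\in\mathbb R^n: r(x)\le 0\},\tag{1.1}
$$

where $r(x)=Ax-b\in\mathbb R^m$. The functions $f$ and $h=(h_1,\dots,h_\ell)$ are $\mathcal C^2$ on an open set containing $\Omega$.

The theorem does not hold for the local step exactly as printed in [2]. A fixed regularization weight biases the multipliers, the constraint loop can be skipped, and one admissible parameter value makes that loop abort. Section 3 states three corrections, and Appendix A shows that the theorem fails if any one is left out. We prove the whole theorem, including the degenerate case, for the corrected algorithm.

The only earlier argument we know is that of [2], which builds on Hager [4]. It compares each inner iterate $z_i$ with the solution of the program perturbed to $h(x)=h(z_i)$ and tracks this moving solution. It applies Robinson's implicit function theorem [10] three times, imports the main subproblem estimate from [4], and takes an error bound and global convergence from [3].

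We instead compare each inner iterate directly with the KKT triple of its own subproblem. Their values of $h$ agree to second order, so a single two-point inequality (Lemma 2.2) controls the step. The same inequality gives the error bound. Our estimates also hold for arbitrary incoming multipliers. The hypothesis on limit points is therefore enough to start the local analysis, and no global convergence result is needed.

Several ingredients are classical. Lemma 2.2 is the injectivity half of strong regularity [10], and we prove it by the usual nonsingularity argument for nonsmooth KKT equations; compare [8]. Error bounds like Corollary 2.3 appear in [5]. Lemma 4.1 follows the comparison argument of [2, Theorem 4.1]. Bounding a step by the residual, and the next residual by the squared step, is Robinson's approach to linearly constrained Lagrangian methods [9]; see [6] for a modern treatment and [1] for the related inexact restoration methods. We use no result of these papers without proof.

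Section 2 proves the residual inequality and Section 3 describes the algorithm. Section 4 analyzes phase two, and Section 5 proves the theorem.

### 1.1. Notation

Norms are Euclidean, gradients are columns, and $\nabla h$ is the $\ell\times n$ Jacobian. We write $u=(x,\lambda,\mu)$ and

$$
\mathcal L(u)=f(x)+\lambda^\top h(x)+\mu^\top r(x).
$$

Given a KKT triple $u^*=(x^*,\lambda^*,\mu^*)$, let $\mathcal A$ and $\mathcal I$ index the active and inactive components of $r(x^*)$, and put $H=\nabla^2_{xx}\mathcal L(u^*)$. An index set used as a subscript selects components or rows. We call $u^*$ *regular* if both of the following hold.

- **(LICQ)** The rows of $\nabla h(x^*)$ and $A_{\mathcal A}$ together are linearly independent.
- **(SSOSC)** $d^\top Hd>0$ for every $d\ne0$ such that $\nabla h(x^*)d=0$ and $(Ad)_j=0$ whenever $\mu_j^*>0$.

Under strict complementarity (SCS), the subspace in (SSOSC) is the critical cone. Hence (SCS) and the ordinary second-order sufficient condition (SOSC) imply (SSOSC), and regularity covers both alternatives allowed in [2].

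The letter $c$ denotes a positive constant that may change from line to line. These constants, and the thresholds meant by "near" and "small", depend only on the problem, on $u^*$, and on the fixed parameters of the algorithm.

## 2. Error Estimators and the KKT Residual

NPASA uses the estimators

$$
\begin{aligned}
E_{m,0}(u)&=\|\nabla_x\mathcal L(u)\|^2-\mu^\top r(x), & E_c(x)&=\|h(x)\|^2,\\
E_{m,1}(u)&=\|\nabla_x\mathcal L(u)\|^2+\|\min\{-r(x),\mu\}\|^2, & E_1(u)&=\sqrt{E_{m,1}(u)+E_c(x)},
\end{aligned}
$$

where the minimum is componentwise. Since $\min\{s,t\}^2\le st$ for $s,t\ge0$,

$$
E_{m,1}(u)\le E_{m,0}(u)\qquad\text{if }x\in\Omega\text{ and }\mu\ge0.\tag{2.1}
$$

Moreover, $E_1=\|F\|$ for the locally Lipschitz map

$$
F(u)=\big(\nabla_x\mathcal L(u),\ h(x),\ \min\{-r(x),\mu\}\big),
$$

whose zeros are the KKT triples. Fix a regular triple $u^*$ for the rest of this section.

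**Lemma 2.1.** *For $x$ near $x^*$ and arbitrary $\lambda,\mu$,*

$$
\|u-u^*\|\le c\big(\|x-x^*\|+\|\nabla_x\mathcal L(u)\|+\|\mu_{\mathcal I}\|\big).\tag{2.2}
$$

*In particular, $u\to u^*$ whenever $x\to x^*$ and $E_{m,1}(u)\to0$.*

*Proof.* By (LICQ), the linear map $(\xi,\zeta)\mapsto(\nabla h(x)^\top\xi+A^\top\zeta,\ \zeta_{\mathcal I})$ is injective at $x=x^*$. It is therefore uniformly bounded below for $x$ near $x^*$. It sends $(\lambda-\lambda^*,\mu-\mu^*)$ to

$$
\big(\nabla_x\mathcal L(u)-\nabla_x\mathcal L(x,\lambda^*,\mu^*),\ \mu_{\mathcal I}\big),
$$

and $\|\nabla_x\mathcal L(x,\lambda^*,\mu^*)\|\le c\|x-x^*\|$. This gives (2.2). For the last claim, if $j\in\mathcal I$, then $-r_j(x)$ has a positive limit, so $\min\{-r_j(x),\mu_j\}\to0$ forces $\mu_j\to0$. ∎

**Lemma 2.2.** *For $u$ and $u'$ near $u^*$,*

$$
\|u-u'\|\le c\,\|F(u)-F(u')\|.
$$

*Proof.* Otherwise there is a sequence of pairs $u\ne u'$, both tending to $u^*$, along which

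$$
\frac{F(u)-F(u')}{\|u-u'\|}\to0,\qquad \frac{u-u'}{\|u-u'\|}\to(d,\xi,\zeta)\ne0 .
$$

The first two blocks of $F$ are $\mathcal C^1$, so

$$
Hd+\nabla h(x^*)^\top\xi+A^\top\zeta=0,\qquad \nabla h(x^*)d=0.\tag{2.3}
$$

Consider component $j$ of the third block. Near $u^*$ it equals $\mu_j$ if $j\in\mathcal I$, and it equals $-r_j(x)$ if $\mu_j^*>0$. Hence $\zeta_{\mathcal I}=0$, and $(Ad)_j=0$ whenever $\mu_j^*>0$.

In general, $\min\{s,t\}-\min\{s',t'\}$ lies between $s-s'$ and $t-t'$. In the limit, $0$ lies between $-(Ad)_j$ and $\zeta_j$, so $\zeta_j(Ad)_j\ge0$ for every $j$.

Now (2.3) gives $d^\top Hd=-\zeta^\top Ad\le0$, and (SSOSC) forces $d=0$. Then (2.3) and (LICQ) give $(\xi,\zeta)=0$, a contradiction. ∎

**Corollary 2.3.** *For $x$ near $x^*$ and arbitrary $\lambda,\mu$, we have $\|x-x^*\|\le cE_1(u)$.*

*Proof.* We may assume $E_1(u)\le\|x-x^*\|$. Then $u$ is near $u^*$ by Lemma 2.1, and Lemma 2.2 applies with $u'=u^*$. ∎

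## 3. NPASA: The Algorithm and Three Corrections

We first restate the method of [2] with stopping tolerance zero. Its parameters are $\theta,\sigma,\tau,\delta\in(0,1)$, $\alpha\in(0,1]$, $\beta\ge1$, $\phi>1$, $\bar\lambda>0$, $\gamma>0$, and an initial penalty $q\ge1$.

**Algorithm 3.1 (Global Step, GS).** Let $\tilde\lambda$ be the componentwise projection of $\lambda_k$ onto $[-\bar\lambda,\bar\lambda]$. Obtain $x_{k+1}$ by minimizing $f+\tilde\lambda^\top h+q\|h\|^2$ over $\Omega$, to the accuracy in (A1) below. Set $\lambda_{k+1}=\tilde\lambda+2qh(x_{k+1})$. Let $\mu_{k+1}$ be a multiplier vector for the projection of $x_{k+1}-\nabla_x\mathcal L(x_{k+1},\lambda_{k+1},0)$ onto $\Omega$.

**Algorithm 3.2 (Local Step, LS).** The input is $u=(x,\lambda,\mu)$ with $x\in\Omega$. To *abort* is to return $u$ unchanged.

*Constraint step.* Set $w_0=x$. While $E_c(w_i)>\theta E_{m,1}(u)$, make the following pass and increase $i$.

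1. Choose $\rho_i\ge\max\{\beta^2,\|h(w_i)\|^{-2}\}$, and let $(d,y)$ solve
$$
\min\{\|d\|^2+\rho_i\|y\|^2:\ \nabla h(w_i)d+y=-h(w_i),\ w_i+d\in\Omega\}.\tag{3.1}
$$
2. Put $\alpha_{i+1}=1-\|y\|$, and abort if $\alpha_{i+1}<\alpha$.
3. Set $w_{i+1}=w_i+sd$, where $s$ is the first of $1,\sigma,\sigma^2,\dots$ with $\|h(w_i+sd)\|\le(1-\tau\alpha_{i+1}s)\|h(w_i)\|$.

Call the final point $w$.

*Multiplier step.* Set $z_0=w$. Each point $z_i$ receives multipliers

$$
(\nu_i,\eta_i)\in\arg\min\{E_{m,0}(z_i,\nu,\eta)+\gamma\|(\nu,\eta)\|^2:\ \eta\ge0\},\tag{3.2}
$$

$$
\eta_i'\in\arg\min\{E_{m,1}(z_i,\nu_i,\eta):\ \eta\ge0\}.\tag{3.3}
$$

Write $v_i=(z_i,\nu_i,\eta_i')$ and $e_i=E_{m,1}(v_i)^{1/2}$. While $e_i^2>\theta E_c(w)$, make the following pass and increase $i$.

1. With a penalty $p_i\ge0$, let $z_{i+1}$ solve
$$
\min\{f(z)+\nu_i^\top h(z)+p_i\|h(z)-h(z_i)\|^2:\ \nabla h(z_i)(z-z_i)=0,\ z\in\Omega\}.\tag{3.4}
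$$
2. Abort if $e_{i+1}^2>\delta e_i^2$.

Return the final $v_i$.

**Algorithm 3.3 (NPASA).** Begin in phase one, and stop if $E_{m,1}$ vanishes at an iterate.

- *Phase one.* On each re-entry, multiply $q$ by a factor of at least $\phi$. Generate iterates by GS until $E_{m,1}(u_{k+1})\le\theta E_c(x_k)$, then go to phase two.
- *Phase two.* Compute $u^+=\mathrm{LS}(u_k)$. If $E_1(u^+)\le\theta E_1(u_k)$, set $u_{k+1}=u^+$ and repeat. Otherwise go to phase one with $u_k$.

We read the two nonlinear subproblems as the analyses in [2, 3] do.

**(A1)** GS returns a point with $E_{m,1}(u_{k+1})\le\theta\max\{E_c(x_k),E_c(x_{k+1})\}$.

By (2.1), this covers the accuracy $E_{m,0}(u_{k+1})\le\theta E_c(x_{k+1})$ specified in [3, Section 3.1]. It also covers the premise, used in the proof of [2, Theorem 5.1], that the phase one branching test always succeeds. Exact minimization satisfies (A1) too, but then $E_{m,1}=0$ and the run stops at once.

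**(A2)** The penalties $p_i$ have a fixed upper bound, and (3.4) is solved locally. That is, for $z_i$ near the primal part $x^*$ of a regular triple, the minimum is taken over a fixed, sufficiently small closed ball $\mathcal B$ about $x^*$.

This localization is part of the definition of the step in [2, Theorem 4.6]. The pseudocode there allows $p_i$ to increase when necessary but gives no rule. Our proof shows that no increase is needed near $x^*$.

By "sufficiently small" we mean that

$$
z\in\mathcal B\cap\Omega,\quad \nabla h(x^*)(z-x^*)=0,\quad f(z)+\lambda^{*\top}h(z)\le f(x^*)\quad\Longrightarrow\quad z=x^*.\tag{3.5}
$$

Every small ball has this property. A KKT point at which the Hessian of the Lagrangian is positive definite on the critical cone is a strict local minimizer [7, Theorem 12.6]. Apply this to the objective $f+\lambda^{*\top}h$ under the linear constraints in (3.5), with multipliers $(0,\mu^*)$ and Hessian $H$.

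We now make three corrections to LS.

- **(C1)** The weight $\gamma$ in (3.2) is replaced by $\gamma E_c(w)^2$. The value $\gamma=0$ is also allowed.
- **(C2)** The constraint loop makes its first pass whenever $h(x)\ne0$.
- **(C3)** $\alpha<1$.

Each addresses a step of the argument in [2]. Lemma 4.5 there asserts that (3.2) returns $(\lambda^*,\mu^*)$ at $x^*$, which fails for a fixed positive weight unless both multipliers vanish. The proof of Corollary 4.7 there uses $\|h(w)\|\le c\|h(x)\|^2$, which presupposes (C2). Condition (4.21) there requires (C3) at any infeasible point.

The minimum in (3.2) is attained even with weight zero, since the objective is then a nonnegative quadratic on a polyhedron. We never need the minimizer to be unique.

## 4. Analysis of Phase Two

Throughout this section, $u^*$ is regular, and (A2) and (C1)–(C3) are in force. We treat the constraint step and the multiplier step in turn, then combine them.

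### 4.1. Analysis of the Constraint Step

**Lemma 4.1.** *If $x\in\Omega$ is near $x^*$, the constraint step does not abort, and its output satisfies*

$$
\|w-x^*\|\le c\|x-x^*\|,\qquad \|h(w)\|\le c\|x-x^*\|^2 .
$$

*Proof.* Consider one pass from a point $w_i\in\Omega$ near $x^*$, and put $a=\|h(w_i)\|$. By (LICQ), the linear system

$$
\nabla h(w_i)\bar d=-h(w_i),\qquad A_{\mathcal A}\bar d=0
$$

has a solution with $\|\bar d\|\le ca$. This step is too short to violate an inactive constraint, so $(\bar d,0)$ is feasible in (3.1). Comparing objective values gives $\|d\|\le ca$ and $\|y\|\le ca/\sqrt{\rho_i}\le ca^2$. By Taylor's theorem,

$$
\|h(w_i+d)\|\le\|y\|+c\|d\|^2\le ca^2 .
$$

Since $a$ is small and $\alpha<1$, we have $\alpha_{i+1}\ge\alpha$ and $ca^2\le(1-\tau)a$. Thus the pass does not abort and accepts $s=1$.

As long as these estimates apply, $\|h(w_i)\|\le(1-\tau)^i\|h(x)\|$. The step lengths then sum to at most $c\|h(x)\|\le c\|x-x^*\|$. By induction, the estimates apply to every pass when $x$ is near enough to $x^*$, and the first bound follows.

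By (C2), either $h(w)=h(x)=0$ or $\|h(w)\|\le\|h(w_1)\|\le c\|h(x)\|^2$. This gives the second bound. ∎

### 4.2. Analysis of the Multiplier Step

The first lemma bounds the residual on entry to the loop, and the second describes one pass.

**Lemma 4.2.** *If $w\in\Omega$ is near $x^*$, then $e_0\le c\|w-x^*\|$.*

*Proof.* Put $\tilde u=(w,\nu_0,\eta_0)$, $\Delta=\|w-x^*\|$ and $T=\|\tilde u-u^*\|\ge\Delta$. Compare $(\nu_0,\eta_0)$ with $(\lambda^*,\mu^*)$ in (3.2), whose weight is at most $c\Delta^4$ by (C1). Since $\mu^*_{\mathcal I}=0$ and $\|r_{\mathcal A}(w)\|\le c\Delta$, we obtain

$$
\|\nabla_x\mathcal L(\tilde u)\|^2-(\eta_0)_{\mathcal I}^\top r_{\mathcal I}(w)\le c\Delta^2+(\eta_0-\mu^*)_{\mathcal A}^\top r_{\mathcal A}(w)\le c\Delta T .
$$

Here $\eta_0\ge0$, and the entries of $-r_{\mathcal I}(w)$ exceed a positive constant. Hence $\|\nabla_x\mathcal L(\tilde u)\|\le c\sqrt{\Delta T}$ and $\|(\eta_0)_{\mathcal I}\|\le c\Delta T$. By (2.2),

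$$
T\le c\big(\Delta+\sqrt{\Delta T}+\Delta T\big).
$$

For small $\Delta$ the last term can be absorbed on the left. As $\Delta\le\sqrt{\Delta T}$, we get $T\le c\sqrt{\Delta T}$, and so $T\le c\Delta$. Finally, (3.3) and the Lipschitz continuity of $F$ give $e_0\le\|F(\tilde u)\|\le cT\le c\Delta$. ∎

**Lemma 4.3.** *Suppose a pass of the multiplier loop starts with $z_i$ near $x^*$ and $e_i$ small. Then*

$$
\|z_{i+1}-z_i\|\le ce_i,\qquad \|h(z_{i+1})-h(z_i)\|\le ce_i^2,\qquad e_{i+1}\le ce_i^2 .
$$

*Proof.* Limits below are taken along an arbitrary sequence of such passes with $(z_i,e_i)\to(x^*,0)$, so they are uniform in the remaining data. Lemma 2.1 gives $v_i\to u^*$. Put $d=z_{i+1}-z_i$. Since $\nabla h(z_i)d=0$,

$$
\|h(z_{i+1})-h(z_i)\|\le c\|d\|^2.\tag{4.1}
$$

The point $z_i$ is feasible in (3.4), so

$$
f(z_{i+1})+\nu_i^\top h(z_{i+1})\le f(z_i)+\nu_i^\top h(z_i).
$$

Every limit point of $z_{i+1}$ therefore satisfies the premises of (3.5). Thus $z_{i+1}\to x^*$ and $d\to0$.

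In particular, $z_{i+1}$ is interior to $\mathcal B$. The constraints of (3.4) are linear, so there are KKT multipliers $\xi$ and $\hat\eta\ge0$ with $\hat\eta^\top r(z_{i+1})=0$. Complementarity gives $\hat\eta_{\mathcal I}=0$. Set

$$
\hat u=(z_{i+1},\ \nu_i+\xi,\ \hat\eta),\qquad T=\|\hat u-v_i\|\ge\max\{\|d\|,\|\xi\|\}.
$$

The stationarity condition for (3.4) can be written as

$$
\nabla_x\mathcal L(\hat u)=\big(\nabla h(z_{i+1})-\nabla h(z_i)\big)^\top\xi-2p_i\nabla h(z_{i+1})^\top\big(h(z_{i+1})-h(z_i)\big).
$$

Together with (4.1), this yields

$$
\|\nabla_x\mathcal L(\hat u)\|\le c\|d\|\,T.\tag{4.2}
$$

Applying (2.2) to $\hat u$ gives

$$
T\le\|v_i-u^*\|+c\|z_{i+1}-x^*\|+c\|d\|\,T.
$$

Hence $T\to0$ and $\hat u\to u^*$.

We may now apply Lemma 2.2 to $\hat u$ and $v_i$. The first block of $F(\hat u)$ obeys (4.2), and its third block is zero. The first and third blocks of $F(v_i)$ have joint norm $e_i$. The middle blocks differ by at most $c\|d\|^2$, by (4.1). Therefore

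$$
T\le c\|F(\hat u)-F(v_i)\|\le ce_i+c\|d\|\,T .
$$

Since $d\to0$, we conclude that $\|d\|\le T\le ce_i$. With (4.1), this proves the first two bounds.

For the third, use (3.3) and (2.1), and then test (3.2) with the multipliers of $\hat u$, which are bounded:

$$
e_{i+1}^2\le E_{m,0}(z_{i+1},\nu_{i+1},\eta_{i+1})\le E_{m,0}(\hat u)+cE_c(w)^2 .
$$

By complementarity and (4.2), $E_{m,0}(\hat u)=\|\nabla_x\mathcal L(\hat u)\|^2\le ce_i^4$. The loop condition gives $E_c(w)<e_i^2/\theta$. Thus $e_{i+1}^2\le ce_i^4$. ∎

### 4.3. Quadratic Estimate for Phase Two

**Corollary 4.4.** *Let $x\in\Omega$ be near $x^*$, and let $\lambda,\mu$ be arbitrary. Then LS does not abort, and any triple $u^+=(x^+,\lambda^+,\mu^+)$ that it returns satisfies*

$$
\|x^+-x^*\|+E_1(u^+)\le c\|x-x^*\|^2 .
$$

*Proof.* Put $\Delta=\|x-x^*\|$. Lemmas 4.1 and 4.2 give $\|z_0-x^*\|+e_0\le c\Delta$ and $\|h(w)\|\le c\Delta^2$.

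Shrink the threshold for $e_i$ in Lemma 4.3 so that its last bound implies $e_{i+1}\le\sqrt\delta\,e_i$. If that lemma applies to the passes before index $i$, then none of them aborts, $e_i\le\delta^{i/2}e_0$, and

$$
\|z_i-x^*\|\le\|z_0-x^*\|+c\sum_{j<i}e_j\le c\Delta,\qquad
\|h(z_i)\|\le\|h(w)\|+c\sum_{j<i}e_j^2\le c\Delta^2 .
$$

The constants do not depend on $i$. For small $\Delta$, induction shows that the lemma applies to every pass.

On exit, $e_i\le\|h(w)\|\le c\Delta^2$, so $E_1(u^+)\le c\Delta^2$. Corollary 2.3, applied to $u^+$, gives the bound on $\|x^+-x^*\|$. ∎

## 5. Local Convergence of NPASA

Let $\mathcal S_2$ be the set of indices $k$ for which $u_k$ is produced in phase two. The hypothesis on limit points below is (H2\*) of [2]. Hypothesis (H1) of [2] concerns the inner solver of GS. We omit it because (A1) is the only property of GS that we use.

**Theorem 5.1.** *Let $\Omega$ be compact and $f,h\in\mathcal C^2$. Suppose that NPASA, read according to (A1)–(A2) and corrected by (C1)–(C3), generates an infinite sequence $u_k=(x_k,\lambda_k,\mu_k)$ with $x_k\in\Omega$. Assume that every limit point of $\{x_k\}$ satisfies (LICQ) and has KKT multipliers for which either (SCS) and (SOSC) hold, or (SSOSC) holds.*

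*Then $u_k$ converges to a KKT triple $u^*$. Moreover, there are $M$ and $c$ such that $k\in\mathcal S_2$ for all $k>M$ and, for all $k\ge M$,*

$$
\|x_{k+1}-x^*\|\le c\|x_k-x^*\|^2,\qquad E_1(u_{k+1})\le cE_1(u_k)^2.\tag{5.1}
$$

*Proof.* We first show that LS is called at infinitely many iterates. Otherwise, for all large $k$, the iterate $u_{k+1}$ comes from GS and fails the branching test. By (A1),

$$
\theta E_c(x_k)<E_{m,1}(u_{k+1})\le\theta\max\{E_c(x_k),E_c(x_{k+1})\},
$$

so $E_c(x_k)$ is eventually strictly increasing. But $\Omega$ is compact and all limit points are feasible, so $E_c(x_k)\to0$. This is a contradiction.

Let $x^*$ be a limit point of the iterates at which LS is called. Its KKT triple $u^*$ is regular. Choose $C\ge1$ and $R>0$ such that Corollaries 2.3 and 4.4 hold with constant $C$ when $\|x-x^*\|\le R$, and such that $C^2R\le\theta$. Choose $M$ such that LS is called at $u_M$ and $\|x_M-x^*\|\le R$.

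Suppose LS is called at $u_k$ with $\|x_k-x^*\|\le R$. Since the sequence is infinite, the call returns some $u^+$. The two corollaries give

$$
E_1(u^+)\le C\|x_k-x^*\|^2\le C^2R\,E_1(u_k)\le\theta E_1(u_k).
$$

Thus $u_{k+1}=u^+$ is accepted, and LS is called next at $u_{k+1}$. They also give

$$
\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2\le\theta\|x_k-x^*\|,\qquad E_1(u_{k+1})\le C^3E_1(u_k)^2 .
$$

By induction, $k+1\in\mathcal S_2$ and (5.1) holds for every $k\ge M$. Finally, $x_k\to x^*$ and $E_1(u_k)\to0$, so $u_k\to u^*$ by Lemma 2.1. ∎

## 6. Conclusion

Once the local step is corrected, the local theory of NPASA follows from a two-point inequality for the KKT residual. Applied to an iterate and the solution, it gives the error bound. Applied to an inner iterate and the KKT triple of its subproblem, it gives quadratic decay in the multiplier loop. Degenerate and nondegenerate solutions are handled by the same argument, and phase one enters only through its accuracy requirement.

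## References

[1] E. G. Birgin and J. M. Martínez, *Local convergence of an inexact-restoration method and numerical experiments*, J. Optim. Theory Appl., 127 (2005), pp. 229–247.

[2] J. Diffenderfer and W. W. Hager, *NPASA: An algorithm for nonlinear programming – Local Convergence*, arXiv:2107.07478, 2021.

[3] J. Diffenderfer and W. W. Hager, *NPASA: An algorithm for nonlinear programming – Motivation and Global Convergence*, arXiv:2107.07479, 2021.

[4] W. W. Hager, *Analysis and implementation of a dual algorithm for constrained optimization*, J. Optim. Theory Appl., 79 (1993), pp. 427–462.

[5] W. W. Hager and M. S. Gowda, *Stability in the presence of degeneracy and error estimation*, Math. Program., 85 (1999), pp. 181–192.

[6] A. F. Izmailov and A. S. Kurennoy, *Abstract Newtonian frameworks and their applications*, SIAM J. Optim., 23 (2013), pp. 2369–2396.

[7] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.

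[8] L. Qi and H. Jiang, *Semismooth Karush–Kuhn–Tucker equations and convergence analysis of Newton and quasi-Newton methods for solving these equations*, Math. Oper. Res., 22 (1997), pp. 301–325.

[9] S. M. Robinson, *A quadratically-convergent algorithm for general nonlinear programming problems*, Math. Program., 3 (1972), pp. 145–156.

[10] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

## Appendix A. Counterexamples for the Uncorrected Local Step

These examples play no part in the proof of Theorem 5.1. Both have polynomial data on a box, so the boundedness and Lipschitz conditions (H1) of [2] hold. In both, GS meets the accuracy specified in [3] and passes the branching test.

### A.1. Omitting (C1) or (C3)

Let $f(x)=h(x)=x$ and $\Omega=[-1,1]$. The solution $x^*=0$, $\lambda^*=-1$, $\mu^*=0$ is regular.

Keep a fixed weight $\gamma>0$ in (3.2). The trial point $(\nu,\eta)=(-1/(1+\gamma),0)$ has objective value $\gamma/(1+\gamma)$. Hence every phase two iterate satisfies

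$$
|\lambda_k|\le(1+\gamma)^{-1/2}<1 .
$$

If all large $k$ belonged to $\mathcal S_2$, the acceptance test would give $E_1(u_k)\to0$. Then $x_k\to0$, and $\lambda_k\to-1$ by Lemma 2.1, which is impossible. So no infinite run stays in phase two.

Infinite runs satisfying the hypotheses do exist. Take $\tau=\bar\lambda=1/2$ and $u_0=(1/2,0,0)$. The exact minimizer in GS is

$$
\hat x=-\frac{1+\tilde\lambda}{2q}\in\Big[-\frac3{4q},-\frac1{4q}\Big].
$$

Let GS return $x_{k+1}\ne\hat x$ so close to $\hat x$ that $0<|x_{k+1}|<1/q$, $\mu_{k+1}=0$, and

$$
0<E_{m,0}(u_{k+1})=E_{m,1}(u_{k+1})=4q^2(x_{k+1}-\hat x)^2\le\theta\min\{x_k^2,x_{k+1}^2\}.
$$

A constraint pass either aborts or maps $w_i$ to $w_i/(1+\rho_i)$. A multiplier pass cannot move $z_i$, so it aborts. Thus every call of LS ends. All iterates have $0<|x_k|<1$ and $\lambda_k\ne-1$, so the run never stops. Phase one is entered infinitely often, whence $q\to\infty$ and $x_k\to0$. The hypotheses hold and the conclusion fails, with or without (C2) and (C3).

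Now impose (C1) and (C2) but take $\alpha=1$, with the same choices in GS. The first constraint pass has $y=-x_k/(1+\rho_0)\ne0$, so every call of LS aborts. Again $x_k\to0$, and this time $\mathcal S_2$ is empty.

### A.2. Omitting (C2)

Take $\gamma=0$, $\alpha<1$ and $\theta=1/2$, and keep the printed test for the constraint loop. For $x=(s,t)\in\Omega=[-1,1]^2$, let

$$
\psi=t-s/2,\qquad f=\psi^2/2,\qquad h=s+s^2-3t^2 .
$$

The origin, with zero multipliers, is regular, and $(h,\psi)$ are local coordinates there. Below, $\sim$ means that a ratio tends to $1$ as the points approach the origin.

*Multipliers.* Near the origin, the objective of (3.2) has a positive derivative in each $\eta_j$ at a minimizer. So $\eta=0$, and $\nu\sim\psi/2$ is the least squares multiplier. The vector $g=\nabla f+\nabla h^\top\nu$ has $\|g\|\sim|\psi|$. Problem (3.3) reduces to minimizing $\|g+A^\top\eta\|^2+\|\eta\|^2$ over $\eta\ge0$. For the box, the minimum is $\|g\|^2/2$. Thus $e_i^2\sim\psi(z_i)^2/2$.

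*A constraint pass.* Here $d=-h\nabla h^\top/(\|\nabla h\|^2+1/\rho_i)=-h\,((1,0)+o(1))$ and $y=O(|h|^3)$. The new values satisfy

$$
h^+\sim h^2,\qquad \psi^+-\psi\sim h/2 .
$$

*A multiplier pass.* The step is $a(\kappa,1)$ with $\kappa=6t/(1+2s)$, and $a\to0$ by Lemma 4.3, whose proof does not use (C2). We have $h^+-h=(\kappa^2-3)a^2$ and $\psi^+=\psi+(1-\kappa/2)a$. Stationarity in $a$ reads

$$
(1-\kappa/2)\psi^++2\nu(\kappa^2-3)a+4p_i(\kappa^2-3)^2a^3=0 .
$$

Hence $a\sim-\psi$, and

$$
h^+-h\sim-3\psi^2,\qquad \psi^+\sim-3\psi^2 .
$$

Now suppose that LS is called at a point $x_k$ near the origin such that, for a small $\omega>0$,

$$
h(x_k)=\omega,\qquad|\psi(x_k)|\le30\omega^2,\qquad 3\omega^4\le E_{m,1}(u_k)\le\omega^2.\tag{A.1}
$$

The formulas above show that no pass aborts, and that the next two calls proceed as follows.

1. One constraint pass gives $h(w)\sim\omega^2$ and $\psi(w)\sim\omega/2$. The loop ends because $\theta E_{m,1}(u_k)\ge3\omega^4/2$.
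2. One multiplier pass gives $h\sim\omega^2/4$ and $\psi\sim-3\omega^2/4$. The loop ends because $e_1^2\sim9\omega^4/32$, while $\theta E_c(w)\sim\omega^4/2$. The result is accepted as $u_{k+1}$.
3. In the next call, $E_c(x_{k+1})\sim4\omega^4/64$ and $\theta E_{m,1}(u_{k+1})\sim9\omega^4/64$. The constraint loop is skipped.
4. One multiplier pass gives $h\sim\omega^2/4$ and $\psi\sim-27\omega^4/16$, and the loop ends. The ratio of the new value of $E_1^2$ to the old one tends to $2/11<\theta^2$, so the result is accepted as $u_{k+2}$.

With $\omega'=h(x_{k+2})\sim\omega^2/4$, we have $|\psi(x_{k+2})|\sim27\omega'^2$. Thus (A.1) holds again at $u_{k+2}$, with $\omega'$ in place of $\omega$. The cycle repeats forever and $x_k\to0$. Yet $\|x_{k+1}\|$, $\|x_{k+2}\|$, $E_1(u_{k+1})$ and $E_1(u_{k+2})$ all have exact order $\omega^2$, so both estimates in (5.1) fail.

To start such a run, take $h(x_0)=\omega$, $\psi(x_0)=2\omega^2$, $\lambda_0=-2q\omega$ and $\mu_0=0$. The starting point already meets the accuracy required of GS, which may therefore return $u_1=(x_0,0,0)$. Then $E_{m,0}(u_1)=E_{m,1}(u_1)=5\omega^4$, so phase two begins and (A.1) holds at $k=1$.
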